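# Tight Dimension-Free Query Complexity of α-Coherent Zero-Sum Games with a Lipschitz Mixed Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Vyas and Azizzadenesheli introduced α-coherent games, in which a Minty inequality holds for the competitive gradient $g_\alpha$, and proved an $O(1/n)$ rate for $\|g_\alpha\|^2$ when α is small. We determine the cost of solving these games for every known $\alpha\ge0$. Consider unconstrained games of arbitrary dimension with an $L$-Lipschitz gradient, an $L_{xy}$-Lipschitz mixed Hessian, and an α-Minty point within distance $D$ of the start. For $\varepsilon\le\min\{cLD,\,L^2/L_{xy}\}$, finding a point with $\|\nabla f\|\le\varepsilon$ takes
$$\Theta\big((1+\alpha L)\,L^2D^2/\varepsilon^2\big)$$
queries. The lower bound holds for randomized algorithms that see derivatives of all orders, on strictly α-coherent games with bilinear coupling. The upper bound is attained by an optimistic competitive method that uses different interaction weights in its two half-steps. For bilinearly coupled games whose derivatives of orders $2,\dots,r$ are bounded, the complexity at a fixed small accuracy is $\Theta(\alpha^{2/r})$ as $\alpha\to\infty$.

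## 1 Introduction

Consider two players who move simultaneously in the unconstrained zero-sum game
$$\min_x f(x,y),\qquad \max_y f(x,y).\tag{1}$$
Gradient descent ascent follows the field $g_0=(\nabla_xf,-\nabla_yf)$, and it already fails on $f=x^\top y$. Competitive gradient descent (Schäfer and Anandkumar, 2019) corrects this field using the mixed Hessian. Competitive gradient optimization, or CGO (Vyas and Azizzadenesheli, 2022), gives the correction its own weight α and follows
$$g_\alpha=(I+\alpha A)^{-1}g_0,\qquad A=\begin{bmatrix}0&\nabla^2_{xy}f\\-\nabla^2_{yx}f&0\end{bmatrix}.\tag{2}$$

Each weight comes with a class of games, the α-coherent games, in which $-g_\alpha$ never points away from a saddle point. Theorem 4 of Vyas and Azizzadenesheli states that optimistic CGO (oCGO) makes the average of $\|g_\alpha\|^2$ over $n$ steps $O(1/n)$ on this class. Its hypotheses force $\alpha L<1$, where $L$ is the Lipschitz constant of $\nabla f$.

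Larger weights are of real interest. For instance, Vyas and Bullins (2023) verify numerically that the "Forsaken" game, on which extragradient methods cycle, satisfies the Minty inequality for $g_\alpha$ when $\alpha\ge2$. But $\|g_\alpha\|$ can be about $\alpha L$ times smaller than $\|\nabla f\|$. Even a rate for $\|g_\alpha\|^2$ that is uniform in α would therefore lose a factor $(\alpha L)^2$ when converted into a rate for $\|\nabla f\|^2$.

We show that the unavoidable loss is exactly linear in $\alpha L$. The contributions are the following.

- **A lower bound (Theorem 1).** In high dimension, after $n$ queries, every randomized algorithm has $\|\nabla f\|^2=\Omega(L^2D^2\min\{1,(1+\alpha L)/n\})$ and $\|g_\alpha\|^2=\Omega(L^2D^2/n)$ on some strictly α-coherent game with bilinear coupling. Here $D$ bounds the distance to the saddle point.
- **A matching algorithm (Theorem 2).** A two-weight variant of oCGO attains the first bound at accuracies $\varepsilon\le L^2/L_{xy}$, where $L_{xy}$ is the Lipschitz constant of the mixed Hessian. With another choice of parameters it attains the second bound. Neither guarantee restricts α.
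- **The effect of more smoothness (Theorem 3).** Bounding the derivatives up to order $r$ does not remove the dependence on α. For bilinear coupling and a fixed small accuracy, the dependence becomes $\Theta(\alpha^{2/r})$.

## 2 Related works

**Upper bounds.** Coherence, the case $\alpha=0$, was introduced by Mertikopoulos et al. (2019). Under the Minty condition and its weak form, extragradient methods use $O(\varepsilon^{-2})$ queries (Dang and Lan, 2015; Diakonikolas et al., 2021). Higher-order smoothness allows faster rates (Lin and Jordan, 2022; Vyas and Bullins, 2023), and the latter paper also runs its method on $g_\alpha$. These results treat the field as a single black-box operator, so when applied to $g_\alpha$ they control $\|g_\alpha\|$. Anagnostides et al. (2025) solve Minty problems with logarithmic dependence on $1/\varepsilon$ and polynomial dependence on the dimension. Our algorithm reuses the previous query in the manner of Popov (1980).

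**Lower bounds.** Our chain of gates follows Carmon et al. (2020). Hinder et al. (2020) give related chains for quasar-convex functions, which satisfy the Minty condition. The argument that hides the chain from randomized algorithms follows Woodworth and Srebro (2016). For $\alpha L=O(1)$, Theorem 1 is an adaptation of these techniques, and its main content is the factor $\alpha L$. We know of no earlier lower bound that quantifies the dependence on α.

That factor comes from the hardness of fixed points. Lipschitz maps without approximate fixed points go back to Lin and Sternfeld (1985), and path-following lower bounds to Hirsch et al. (1989). Daskalakis et al. (2021) transferred such bounds to min-max problems with joint constraints. Bernasconi and Castiglioni (2026) handled product constraints by replicating an inner problem with many quadratic regularizers, one of which cancels an unknown feedback term. Bernasconi et al. (2026) used this device to prove an exponential query bound on the cube, at inverse-polynomial accuracy and without any coherence assumption.

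Lemma B.1 below uses the same device. We need it in an unconstrained form with absolute constants in the Euclidean norm, so we prove that form in full.

## 3 Preliminaries

We write $z=(x,y)$ and $[N]=\{1,\dots,N\}$. Norms are Euclidean, or the induced operator norms, unless marked otherwise. The matrix $A(z)$ in (2) is skew-symmetric, so $\|(I+\alpha A)^{-1}\|\le1$. If $\nabla f$ is $L$-Lipschitz, then $\|A\|\le L$ and
$$\|g_\alpha\|^2\le\|\nabla f\|^2\le(1+\alpha^2L^2)\|g_\alpha\|^2.\tag{3}$$
A game is *bilinearly coupled* if $\nabla^2_{xy}f$ is constant. A point $z^*$ is a *saddle point* if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$.

**Definition 3.1 (α-coherence; Vyas and Azizzadenesheli, 2022).** A point $z^*$ satisfies the α-Minty variational inequality (α-MVI) if
$$\langle g_\alpha(z),z-z^*\rangle\ge0\quad\text{for all }z.$$
The game (1) is α-coherent if every stationary point is a saddle point, some saddle point satisfies the α-MVI, and every saddle point satisfies it locally.

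In particular, suppose that a saddle point $z^*$ satisfies the α-MVI strictly at every $z\ne z^*$. Then it is the only stationary point, and the game is *strictly* α-coherent.

**Definition 3.2 (Problem class).** The class $\mathcal F_\alpha(L,L_{xy},D)$ consists of the $C^2$ games, in any dimensions, such that $\nabla f$ is $L$-Lipschitz, $\nabla^2_{xy}f$ is $L_{xy}$-Lipschitz, and some $z^*$ with $\|z^*\|\le D$ satisfies the α-MVI. The value $L_{xy}=\infty$ drops the second condition.

As in the conditions on α and the step size in the oCGO theorem, the mixed block is the only block of the Hessian whose Lipschitz constant appears. Section 5.3 treats bounds on the other blocks.

**Definition 3.3 (Query complexity).** An algorithm knows the parameters of the class and may be randomized. A query at any point returns the value of $f$ and all derivatives that exist there. The output $\hat z$ can be any point. The query complexity of a class is the least $n$ such that, in each dimension, some $n$-query algorithm achieves $\|\nabla f(\hat z)\|\le\varepsilon$ with probability at least $1/2$ on every game of the class.

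## 4 Motivation

### 4.1 The angle between two competitive gradients

An optimistic method looks ahead along one field and then updates along another. The update has to follow $g_\alpha$, because this is the field that satisfies the Minty inequality. The look-ahead field only has to be positively correlated with $g_\alpha$, and all competitive gradients of smaller weight have this property.

**Lemma 4.1.** Let $0\le\beta\le\alpha$ and $\kappa=\beta/\alpha$, with $\kappa=1$ if $\alpha=0$. At every point,
$$(1+\kappa)\langle g_\alpha,g_\beta\rangle=\|g_\alpha\|^2+\kappa\|g_\beta\|^2.$$

*Proof.* From $(I+\alpha A)g_\alpha=(I+\beta A)g_\beta$ we get $g_\alpha-g_\beta=-\alpha A(g_\alpha-\kappa g_\beta)$. Since $A$ is skew-symmetric, $\langle g_\alpha-g_\beta,\,g_\alpha-\kappa g_\beta\rangle=0$. ∎

The cosine of the angle is thus at least $2\sqrt\kappa/(1+\kappa)$, the same expression as in Kantorovich's inequality. Let $\alpha L\ge1$ and $\beta=1/L$. Then $g_\beta$ is comparable in length to $\nabla f$, and its cosine with $g_\alpha$ is at least $(\alpha L)^{-1/2}$. This square root is why the loss is $\alpha L$ and not $(\alpha L)^2$.

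### 4.2 Games in which the angle is extremal

**Example 4.1.** Let $f=x_1y+x_2^2/2$ and $\alpha\ge1$. Take a point with $x_1^2+y^2=1$ and $x_2=\alpha^{-1/2}$. On the coupled variables $(x_1,y)$, the field $g_1$ has length $1/\sqrt2$, while $g_\alpha$ has length $(1+\alpha^2)^{-1/2}$. On the private variable $x_2$, both equal $\alpha^{-1/2}$. Their cosine is $\Theta(\alpha^{-1/2})$.

A hard game should hold the algorithm in such a configuration for a long time. We place a nonconvex-nonconcave *core* on the coupled variables, which keeps the gradient large. The core violates the Minty inequality, but the preconditioner divides the violation by α. A *chain* on the private variables, with steps about $\sqrt\alpha$ times smaller than the core, can then compensate for it. The core is switched off when the chain has been completed.

## 5 Query complexity of α-coherent games

### 5.1 The lower bound

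**Theorem 1.** There is an absolute constant $c>0$ with the following property. For all $\alpha\ge0$, $L,D>0$ and $n\ge1$, there is a finite family of $C^\infty$, strictly α-coherent games in $\mathcal F_\alpha(L,0,D)$ on which every $n$-query algorithm satisfies
$$\|\nabla f(\hat z)\|^2\ge cL^2D^2\min\Big\{1,\frac{1+\alpha L}{n}\Big\}\qquad\text{and}\qquad\|g_\alpha(\hat z)\|^2\ge\frac{cL^2D^2}{n}$$
with probability at least $9/10$. The probability is over the algorithm and a uniformly random member of the family.

*Proof Sketch.* Split the variables as $x=(a,p)$ and $y=(b,q)$. Up to scaling, the game is
$$a^\top b+\big[G(p)+\rho^2\theta(p)\phi(a/\rho)\big]-\big[G(q)+\rho^2\theta(q)\psi(b/\rho)\big].$$
Here $G$ is a chain with $\Theta(n)$ links, and the switch θ equals 1 until the end of the chain. The core $\phi(a)+a^\top b-\psi(b)$ has a gradient of norm $\Omega(1)$ at every point that the algorithm can find. Hence $\|\nabla f\|^2=\Omega(1+\rho^2)$ at those points, while $D^2=\Theta(n)$.

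In the α-MVI, the core costs $O(\rho^2/\alpha)$, and the chain contributes $\Omega(1)$ whenever the switch is on. We can therefore take $\rho^2$ of order $\min\{\alpha,n\}$. Appendices A–D contain the full proof. ∎

The theorem also holds on a product of balls, where $f$ is itself Lipschitz, as the oCGO theorem assumes (Remark D.1).

### 5.2 The two-weight oCGO algorithm

Fix a look-ahead weight $\beta\in[0,\alpha]$ and a clipping radius $R\in(0,\infty]$. Scale both fields by the same factor:
$$(\bar g_\alpha,\bar g_\beta)=\min\{1,R/\|g_\beta\|\}\,(g_\alpha,g_\beta).$$
Starting from $z_{1/2}=z_1=0$, with $\eta=1/(24L)$, iterate
$$z_{k+\frac12}=z_k-2\eta\,\bar g_\beta(z_{k-\frac12}),\qquad z_{k+1}=z_k-\eta\,\bar g_\alpha(z_{k+\frac12}).\tag{4}$$
Each iteration uses one gradient, one mixed Hessian and two linear solves.

**Theorem 2.** Let $\alpha\ge0$ and $f\in\mathcal F_\alpha(L,L_{xy},D)$.

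(a) If $L_{xy}<\infty$, $\beta=\min\{\alpha,1/L\}$ and $R=L^2/L_{xy}$, then
$$\frac1n\sum_{k=1}^n\min\big\{\|\nabla f(z_{k+\frac12})\|,R\big\}^2\le\frac{600\max\{1,\alpha L\}\,L^2D^2}{n}.$$

(b) If $\beta=0$ and $R=\infty$, then, even for $L_{xy}=\infty$,
$$\frac1n\sum_{k=1}^n\|g_\alpha(z_{k+\frac12})\|^2\le\frac{1600\,L^2D^2}{n}.$$

*Proof Sketch.* By the α-MVI and Lemma 4.1, each step reduces $\|z_k-z^*\|^2$ by a multiple of $\|\bar g_\alpha\|^2+\kappa\|\bar g_\beta\|^2$, up to a prediction error. That error involves only $\bar g_\beta$, which is $2L$-Lipschitz. No Lipschitz constant of $g_\alpha$ is used. See Appendix E. ∎

Theorems 1 and 2(a) together determine the complexity.

**Corollary.** There is an absolute constant $c'>0$ such that, for all $\alpha\ge0$ and $0<\varepsilon\le\min\{c'LD,\,L^2/L_{xy}\}$, the query complexity of $\mathcal F_\alpha(L,L_{xy},D)$ is $\Theta((1+\alpha L)L^2D^2/\varepsilon^2)$. The same holds for its α-coherent and strictly α-coherent subclasses.

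### 5.3 Games with higher-order smoothness

For an integer $r\ge3$, let $\mathcal G_{\alpha,r}$ consist of the $C^r$ games in $\mathcal F_\alpha(1,0,1)$ with $\|\nabla^sf\|\le1$ everywhere for $2\le s\le r$. These games are bilinearly coupled, and their whole Hessian is 1-Lipschitz.

**Theorem 3.** For each $r\ge3$ there are constants $\varepsilon_r,b_r>0$ such that the following hold for all $\alpha\ge1$.

(a) If $1\le n\le b_r\alpha^{2/r}$, then every $n$-query algorithm has $\|\nabla f(\hat z)\|>\varepsilon_r$ with probability at least $9/10$ on some strictly α-coherent game in $\mathcal G_{\alpha,r}$.

(b) For $0<\varepsilon\le1$, a deterministic algorithm finds a point with $\|\nabla f\|\le\varepsilon$ on every game in $\mathcal G_{\alpha,r}$, using $O((\alpha/\varepsilon^2)^{2/r})$ queries to derivatives of order at most $r-1$.

For fixed $\varepsilon\le\varepsilon_r$, the complexity is therefore $\Theta(\alpha^{2/r})$ as $\alpha\to\infty$. Part (b) counts queries only, and we do not claim that its subproblems can be solved efficiently. The proof is in Appendix F.

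## 6 Conclusion

The $O(1/n)$ rate for $\|g_\alpha\|^2$ extends to every α and is optimal on $\mathcal F_\alpha(L,L_{xy},D)$. Measured by the true gradient, at small enough accuracy, α-coherence costs exactly a factor $\Theta(1+\alpha L)$ more than coherence.

Three cases remain open. Our bounds are not shown to be tight for $\varepsilon>L^2/L_{xy}$. Theorem 3 determines the dependence on α but not on ε. Finally, when the whole Hessian is Lipschitz and the coupling is nonlinear, our results only place the exponent of α at fixed accuracy between $2/3$ and $1$.

# Appendices

## A A map whose approximate fixed points lie at the end of a path

Fix a smooth nondecreasing function $\gamma:\mathbb R\to[0,1]$ with $\gamma=0$ on $(-\infty,0]$ and $\gamma=1$ on $[1,\infty)$. Put $\lambda(t)=\gamma(2-2|t|)$. This bump equals 1 for $|t|\le1/2$ and 0 for $|t|\ge1$. Throughout, $N\ge6$.

Call a smooth map *tame* if, for each $r\ge0$, its $r$-th derivative is bounded by a constant depending only on $r$. In particular, the bounds must not depend on $N$ or on the dimension. We use two facts besides the product and chain rules.

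1. Let $e_k\ge0$ be smooth functions on $\mathbb R$ whose derivatives of each order $r\ge2$ are bounded uniformly in $k$. Let $\varphi$ be a fixed smooth function that is constant on each side of a bounded interval. Then $\varphi(\sum_ke_k(u_k))$ is tame. Indeed, $(e_k')^2\le2\|e_k''\|_\infty e_k$, so the gradient of the sum is bounded wherever the sum is bounded. Its higher derivatives are diagonal tensors with bounded entries.
2. A map whose components are tame and depend on disjoint groups of variables has uniformly bounded derivatives of each order $r\ge1$.

**Lemma A.1.** There is a tame map $\Gamma:\mathbb R^N\to[0,1]^N$ with the following properties.

(i) At each point at most two components of Γ are nonzero. Near each point, all but at most six components vanish identically.

(ii) $\Gamma(m)=0$ if $\|m\|_\infty\ge5/4$.

(iii) Let $\ell\ge0$. On the set where $|m_k|\le1/8$ for all $k>\ell$, the value $\Gamma(m)$ depends only on $m_1,\dots,m_\ell$, and $\Gamma_k(m)=0$ for $k>\ell+3$.

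(iv) If $|m_k|\le1/8$ for all $k>N-3$, then $\|\Gamma(m)-m\|_\infty>1/8$.

*Proof.* Define the path $\xi(t)=(\lambda(t-k))_{k\in[N]}$. For $0\le j\le N$ define the box $B_j=\prod_{k\in[N]}I_{jk}$, where
$$I_{jk}=\{1\}\ \text{ if }k=j,\qquad I_{jk}=[0,1]\ \text{ if }|k-j|=1,\qquad I_{jk}=\{0\}\ \text{ otherwise}.$$
We have $\xi(t)\in B_j$ when $|t-j|\le1/2$, and $\xi(t)=0\in B_0$ when $t\le0$. So $\xi(t)$ lies in a box for every $t\le N$.

Set
$$w_j(m)=1-\gamma\Big(\sum_k\gamma\big(8\operatorname{dist}(m_k,I_{jk})-1\big)\Big).$$
This function is tame. It equals 1 when $\operatorname{dist}_\infty(m,B_j)\le1/8$, and it equals 0 when $\operatorname{dist}_\infty(m,B_j)\ge1/4$. Boxes whose indices differ by at least 2 are at $\ell_\infty$-distance 1. Near any point, therefore, only two consecutive weights $w_j,w_{j+1}$ can be nonzero.

Let $W=\sum_jw_j$, and let $t=\sum_jjw_j/W$ where $W>0$. Define
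$$\Gamma=\gamma(3W-1)\;\xi\big(t-1+4\gamma(3W-2)\big),$$
with $\Gamma=0$ where $W\le1/3$.

Locally $t=j+w_{j+1}/W$, which has bounded derivatives where $W>1/4$. The path ξ is tame, so Γ is tame. The argument of ξ locally stays in $[j-1,j+4]$, which gives (i). If $\|m\|_\infty\ge5/4$, all weights vanish, which gives (ii).

Under the hypothesis of (iii), $w_j=0$ for $j>\ell$. For $j\le\ell<k$ we have $0\in I_{jk}$, so $m_k$ contributes nothing to $w_j$. The argument of ξ is at most $\ell+3$, and (iii) follows.

For (iv), suppose that $\|\Gamma(m)-m\|_\infty\le1/8$. If $W>0$, let $J\le N-3$ be the largest index with $w_J(m)>0$. Then $t\in[J-1,J]$ and $|m_k|<1/4$ for $k\ge J+2$. Also $m_J>3/4$ if $J\ge1$.

If $W\ge1$, then $\Gamma(m)=\xi(t+3)$ has its coordinate $J+2$ or $J+3$ equal to 1, a contradiction. Hence $W<1$. So $m$ is at distance more than $1/8$ from every box, and $\Gamma(m)$ lies in no box.

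This excludes $W\le1/3$, where $\Gamma=0$. It also excludes $W\ge2/3$, where $\Gamma=\xi(t')$ with $t'\le N$. In the remaining case, $\Gamma(m)$ is a nonzero vector proportional to $\xi(t-1)$. Then $J\ge1$ and $\Gamma_J(m)=0$, contradicting $m_J>3/4$. ∎

## B The core game

### B.1 A function with hidden stationary points

Let $K$ be an integer, fixed below. Consider vectors $a=(m,v)$ with coordinates $m_{jik},v_{jik}$, where $j,k\in[N]$ and $-K\le i\le K$. The *level* of these two coordinates is $\max\{j,k\}$. Write $m_{ji},v_{ji}\in\mathbb R^N$ for the blocks with $j,i$ fixed. Define a symmetric matrix $Q$ by
$$\tfrac12a^\top Qa=\sum_{j,i,k}\Big(m_{jik}v_{jik}+\frac i2v_{jik}^2\Big).$$
Its $2\times2$ blocks have determinant $-1$, so $\|Q\|,\|Q^{-1}\|\le K+1$.

**Lemma B.1.** There are absolute constants $K$ and $\tau>0$, and a tame function $P$, with the following property. Let $0\le\ell\le N-3$, and suppose that all coordinates of $a$ of level greater than ℓ lie in $[-\tau,\tau]$. Then:

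(i) $P(a)$ is unchanged when the coordinates of level greater than $\ell+3$ are set to zero.

(ii) $\|Qa+\nabla P(a)\|>1/32$.

*Proof.* **Construction.** For $\tau\le1/32$, put
$$\pi(t)=\int_0^t\lambda(s)\,ds,\qquad\omega(t)=\int_0^ts\,\gamma(|s|/\tau-1)\,ds.$$
Then $|\pi(t)|\le\min\{1,|t|\}$ and $0\le\pi'\le1$, with $\pi'=1$ on $[-\frac12,\frac12]$. The function $\omega\ge0$ vanishes on $[-\tau,\tau]$ and satisfies
$$|\omega'(t)-t|\le2\tau,\qquad t^2/2-2\tau^2\le\omega(t)\le t^2/2.$$
Define
$$V_j=\sum_{i,k}\omega(v_{jik}),\qquad o_j=\gamma(512V_j-1),\qquad s_j=\gamma\big(8(\Gamma_j(o)-o_j)\big),$$
$$H_j=\sum_{i,k}\Gamma_k(m_{ji})\,\pi(v_{jik}),\qquad P=-\sum_js_jH_j.$$

Since $o_j\ge0$, the function $s_j$ vanishes wherever $\Gamma_j(o)$ does. So locally at most six of the $s_j$ are nonzero. The map $V\mapsto s$ involves neither $K$ nor τ. Hence there is an absolute constant $C_1\ge1$ with $\sum_{j'}|\partial s_{j'}/\partial V_j|\le C_1$ for all $j$. Choose $K$, and then τ, so that
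$$C_1\big(16+12\ln(2K+1)\big)\le K,\qquad\tau=\frac1{384\,C_1K}.$$

By facts 1 and 2, each $s_j$ is tame. By Lemma A.1(i), each $H_j$ is tame. Locally $P$ is a sum of at most six products $s_jH_j$, so it is tame too.

**Part (i).** Coordinates of level greater than ℓ do not contribute to $V$. Thus the truncation does not change $s$, and $o_j=0$ for $j>\ell$. By Lemma A.1(iii), $s_j=0$ for $j>\ell+3$. For $j\le\ell+3$, the truncated coordinates are those with $k>\ell+3$. By Lemma A.1(iii) again, they do not affect $H_j$.

**Part (ii).** Suppose that $\|Qa+\nabla P(a)\|\le1/32$. Put $\Delta_j=-\sum_{j'}H_{j'}\,\partial s_{j'}/\partial V_j$. The $v_{jik}$-component of $Qa+\nabla P$ is
$$m_{jik}+iv_{jik}-s_j\Gamma_k(m_{ji})\pi'(v_{jik})+\Delta_j\omega'(v_{jik}).$$
We have $|H_{j'}|\le2(2K+1)\le6K$, so $2\tau|\Delta_j|\le1/32$. Therefore
$$\big|m_{jik}-s_j\Gamma_k(m_{ji})\pi'(v_{jik})+(i+\Delta_j)v_{jik}\big|\le\tfrac1{16}.\tag{5}$$

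If $\Gamma_k(m_{ji})\ne0$, then $|m_{jik}|<5/4$, and (5) gives $|i+\Delta_j|\,|v_{jik}|\le3$. For each integer $h\ge0$, at most two values of $i$ have $|i+\Delta_j|\in[h,h+1)$. Hence, for every $j$,
$$|H_j|\le2\sum_{i=-K}^K\min\Big\{1,\frac3{|i+\Delta_j|}\Big\}\le16+12\ln(2K+1).$$
By the choice of $K$, it follows that $|\Delta_j|\le K$ for every $j$.

We claim that $s_j\in\{0,1\}$ implies $o_j=s_j$.

- If $s_j=0$, the $m_{jik}$-component of $Qa+\nabla P$ is $v_{jik}$. So $V_j\le\frac12\cdot32^{-2}$, and $o_j=0$.
- If $s_j=1$, choose $i$ with $|i+\Delta_j|\le1/2$. If $\|v_{ji}\|_\infty\le1/8$, then (5) gives $\|m_{ji}-\Gamma(m_{ji})\|_\infty\le1/8$, contradicting Lemma A.1(iv). So some $|v_{jik}|$ exceeds $1/8$. Then $V_j\ge\frac1{128}-2\tau^2\ge\frac1{256}$, and $o_j=1$.

If $\Gamma_j(o)-o_j\ge1/8$, the claim gives $o_j=1$, which is impossible because $\Gamma_j\le1$. If $\Gamma_j(o)-o_j<0$, it gives $o_j=0$, which is impossible because $\Gamma_j\ge0$. Hence $\|\Gamma(o)-o\|_\infty<1/8$. Since $o_j=0$ for $j>N-3$, this contradicts Lemma A.1(iv). ∎

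### B.2 Padding and bilinear coupling

Replace each coordinate of $a$ by $d$ copies, and let $Q$ act on each copy separately. A *key* is a vector $\sigma\in[d]^{N+1}$. For a coordinate of level $k$, call its copy number $\sigma_k$ *active*. Let $a^\sigma$ be the vector of active coordinates. Since $Q$ only connects coordinates of equal level, $(Qa)^\sigma=Qa^\sigma$. The variable $b$ ranges over the same padded space as $a$. No constant below depends on $N$, $d$ or σ.

Define
$$\phi(a)=C_2+\lambda(\|a\|/R_1)\,P(a^\sigma),\qquad\psi(b)=C_2+\lambda(\|b\|/R_2)\,\tfrac12b^\top Q^{-1}b.$$
Because $P$ is tame, $\|\nabla\phi\|\le C_3$ for a constant $C_3$ that is valid for all $R_1\ge1$. Take $R_2=2(C_3+1)$ and $R_1=(K+1)R_2$. Then take $C_2$ large enough that $\phi,\psi\ge0$. Both functions are tame. The core game is
$$f^\circ(a,b)=\phi(a)+a^\top b-\psi(b).$$

**Lemma B.2.** Let $c_1=1/(32(K+2))$. If $\|\nabla f^\circ(a,b)\|<c_1$, then $\|a\|<R_1$ and some active coordinate of $a$ of level greater than $N-3$ exceeds τ in absolute value.

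*Proof.* From $\nabla_af^\circ=\nabla\phi+b$ we get $\|b\|<R_2/2$, so $\nabla_bf^\circ=a-Q^{-1}b$. Hence
$$Qa+\nabla\phi=\nabla_af^\circ+Q\nabla_bf^\circ$$
has norm less than $1/32$. This gives $\|a\|<(K+1)(C_3+1)=R_1/2$, so the cutoff in φ equals 1 near $a$. The active part of $Qa+\nabla\phi$ is then $Qa^\sigma+\nabla P(a^\sigma)$. Apply Lemma B.1(ii) with $\ell=N-3$. ∎

## C The chain and the switch

Let $p=(p_{kj})$ with $k\in[N+1]$ and $j\in[d]$. The coordinate $p_{kj}$ has level $k$, and it is active if $j=\sigma_k$. Let $p^\perp$ collect the inactive coordinates, and put
$$t_0=1,\qquad t_k=p_{k\sigma_k}\quad(1\le k\le N),\qquad t_{N+1}=p_{N+1,\sigma_{N+1}}/\sqrt N.$$
Let $p^*$ be the point with all $t_k=1$ and $p^\perp=0$, so that $\|p^*\|=\sqrt{2N}$.

We use a gate, a penalty and a cutoff:
$$\chi(t)=\lambda(2t-2),\qquad U(t)=\int_0^{|t|}\gamma(s-2)\,ds,\qquad\zeta(p)=\lambda\big(\|p\|/(6\sqrt N)\big).$$
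The gate equals 1 for $|t-1|\le1/4$ and 0 for $|t-1|\ge1/2$. Define
$$S(p)=\sum_{k=1}^{N+1}\chi(t_{k-1})\,e^{-(t_k-1)^2}+\chi(t_{N+1})\,e^{-\|p^\perp\|^2},$$
$$G(p)=N+2-\zeta(p)S(p)+\sum_{k\le N}\sum_{j\le d}U(p_{kj})+N\,U\big(\|p\|/\sqrt N\big),$$
$$\theta(p)=1-\zeta(p)\chi(t_{N+1}).$$
Then $G\ge0$, $0\le\theta\le1$, and $G(p^*)=\theta(p^*)=0$. A dot denotes the derivative along rays from $p^*$, so that $\dot G(p)=\langle\nabla G(p),p-p^*\rangle$.

**Lemma C.1.** Let $c_2=e^{-16}/8$.

(i) $\|\nabla^rG\|=O_r(1)$ for $r\ge2$, and $\|\nabla^r\theta\|=O_r(N^{-r/2})$ for $r\ge0$.

(ii) $\dot\theta\ge0$ and $\dot G\ge c_2\theta$ everywhere, and $\dot G(p)>0$ for $p\ne p^*$.

(iii) If $\|p\|\ge3\sqrt N$ or $|t_N|\le1/2$, then $\|\nabla G+s\nabla\theta\|\ge c_2$ for every $s\ge0$.

*Proof.* Each of the first $N+1$ summands of $S$, which we call links, is tame and involves at most two consecutive active coordinates. The last summand is tame. Hence $|S|=O(N)$, $\|\nabla S\|=O(\sqrt N)$, and $\|\nabla^rS\|=O_r(1)$ for $r\ge2$. Both ζ and θ are tame functions of $p/\sqrt N$. The penalty terms have bounded derivatives of each order $r\ge2$. The product rule now gives (i).

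Each factor in $S$ is nonnegative and has a nonpositive dot derivative. The same holds for ζ, which varies only where $\|p\|>\|p^*\|$. Each penalty term has a nonnegative dot derivative, because $U$ vanishes on $[-2,2]$. Thus $\dot\theta\ge0$, and every term of $G$ contributes a nonnegative amount to $\dot G$.

Let $u=U'(\|p\|/\sqrt N)\in[0,1]$. If $u>0$, then $\|p\|>2\sqrt N$, so $\|p\|-\|p^*\|\ge\frac16\|p-p^*\|$. The last term of $G$ therefore gives
$$\dot G\ge\tfrac u6\|p-p^*\|,\qquad\|\nabla G+s\nabla\theta\|\ge\tfrac u6.\tag{6}$$
If $\|p\|\ge3\sqrt N$, then $u=1$ and $\|p-p^*\|\ge1$, so (ii) and (iii) follow from (6).

Now let $\|p\|<3\sqrt N$, so that $\zeta=1$ near $p$. If $|t_k-1|\le1/4$ for all $k$, then all gates equal 1. In that case $\theta=0$, and $\dot G\ge-\dot S>0$ unless $p=p^*$.

Otherwise, let $k$ be the first index with $|t_k-1|>1/4$, so that $\chi(t_{k-1})=1$. If $|t_k|\le3$, link $k$ contributes at least $2(t_k-1)^2e^{-(t_k-1)^2}\ge c_2$ to $\dot G$. If $|t_k|>3$, then $k\le N$, and $U(t_k)$ contributes at least 2. This proves (ii).

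For (iii), the hypothesis $|t_N|\le1/2$ forces this index $k$ to exist and to satisfy $k\le N$. Near $p$, the function θ does not depend on $t_k$. In $\partial G/\partial t_k$, every term except the last is zero or has the sign of $t_k-1$. Either link $k$ or $U(t_k)$ contributes at least $4c_2$ in absolute value. The last term is $u\sqrt N\,t_k/\|p\|$. It has the opposite sign only if $0<t_k<1$, and it is then at most $u/2$. Together with (6), this gives
$$\|\nabla G+s\nabla\theta\|\ge\max\{u/6,\;4c_2-u/2\}\ge c_2.\qquad∎$$

## D Proof of Theorem 1

Let $N=3(n+1)$, $\mu>0$ and $0<\rho\le\sqrt N$. For $x=(a,p)$ and $y=(b,q)$, define
$$f_\sigma=\mu\,a^\top b+\big[G(p)+\mu\rho^2\theta(p)\phi(a/\rho)\big]-\big[G(q)+\mu\rho^2\theta(q)\psi(b/\rho)\big].\tag{7}$$
This game is smooth and bilinearly coupled.

Put $x^*=y^*=(0,p^*)$, so that $\|z^*\|=2\sqrt N$. Both brackets are nonnegative and vanish at $z^*$. Hence $f_\sigma(x^*,y)\le0\le f_\sigma(x,y^*)$, and $z^*$ is a saddle point. By Lemma C.1(i) and $\rho\le\sqrt N$,
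$$\|\nabla^rf_\sigma\|=O_r\big(1+\mu\rho^{2-r}\big)\qquad(r\ge2).\tag{8}$$

### D.1 The games are strictly α-coherent

**Lemma D.1.** There is an absolute constant $c_3>0$ such that, if $\rho^2\le c_3\alpha$, then $\langle g_\alpha(z),z-z^*\rangle>0$ for all $z\ne z^*$.

*Proof.* The matrix $A$ vanishes on $(p,q)$, so $g_\alpha$ and $g_0$ agree on these variables. Since $\phi,\psi,\dot\theta\ge0$, their contribution to the inner product is at least $\dot G(p)+\dot G(q)$.

On $w=(a,b)$ we have $A=\mu J$, where $J(a,b)=(b,-a)$. The corresponding part of $g_0$ is $\mu(Jw+E)$, with
$$E=\rho\big(\theta(p)\nabla\phi(a/\rho),\;\theta(q)\nabla\psi(b/\rho)\big),\qquad\|E\|^2\le C_4\rho^2\big(\theta(p)+\theta(q)\big)$$
for an absolute constant $C_4$.

Put $\nu=\alpha\mu$. The matrix $(I+\nu J)^{-1}=(I-\nu J)/(1+\nu^2)$ has norm $(1+\nu^2)^{-1/2}$. So the contribution of $w$ is at least
$$\frac{\mu\nu\|w\|^2}{1+\nu^2}-\frac{\mu\|E\|\,\|w\|}{\sqrt{1+\nu^2}}\;\ge\;\frac{\mu\nu\|w\|^2}{2(1+\nu^2)}-\frac{\|E\|^2}{2\alpha}.$$
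With $c_3=c_2/C_4$, Lemma C.1(ii) gives $\|E\|^2/\alpha\le\dot G(p)+\dot G(q)$. Therefore
$$\langle g_\alpha(z),z-z^*\rangle\ge\frac{\mu\nu\|w\|^2}{2(1+\nu^2)}+\frac{\dot G(p)+\dot G(q)}2,$$
which is positive unless $z=z^*$. ∎

### D.2 A query reveals at most three levels

**Lemma D.2.** Let $d$ be large enough in terms of $N$, and let σ be uniformly random. Every $n$-query algorithm run on $f_\sigma$ satisfies, with probability at least $9/10$,
$$\|\nabla_{(a,b)}f_\sigma(\hat z)\|\ge c_1\mu\rho\qquad\text{and}\qquad\|\nabla_pf_\sigma(\hat z)\|\ge c_2.\tag{9}$$

*Proof.* Say that $z$ *hits* the pair $(k,j)\in[N+1]\times[d]$ if at least one of the following holds:

- $\|a\|\le\rho R_1$, and copy $j$ of some level-$k$ coordinate of $a$ has absolute value at least $\rho\tau$;
- $\|p\|\le6\sqrt N$ and $|p_{kj}|\ge1/2$;
- $\|q\|\le6\sqrt N$ and $|q_{kj}|\ge1/2$.

This notion does not depend on σ. A point hits at most $M=R_1^2/\tau^2+288N$ pairs. Call $z$ *ℓ-blind* if it hits no pair $(k,\sigma_k)$ with $k>\ell$. The ℓ-blind points form an open set.

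For $\ell\le N$, obtain $f^\ell_\sigma$ from (7) by substituting zero for the active coordinates of level greater than ℓ inside $P$, $S$ and $\chi(t_{N+1})$. The cutoffs and penalty terms are left unchanged. The summand containing $p^\perp$ disappears, so $f_\sigma^\ell$ depends only on $\sigma_1,\dots,\sigma_\ell$.

Let $z$ be ℓ-blind with $\ell\le N-3$. For the variable $a$, either the cutoff in φ vanishes or Lemma B.1(i) applies. For the variable $p$, either $\zeta(p)=0$ or all gates $\chi(t_k)$ with $k>\ell$ vanish. In the latter case only the first $\ell+1$ links of $S$ survive. The same holds for $q$. Hence $f_\sigma=f_\sigma^{\ell+3}$ on the set of ℓ-blind points. This set is open, so all derivatives agree there as well.

At such a point we also have $\theta(p)=\theta(q)=1$, so
$$\nabla_{(a,b)}f_\sigma=\mu\rho\,\nabla f^\circ(a/\rho,b/\rho).$$
Lemmas B.2 and C.1(iii) now show that (9) holds at $z$.

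Fix the algorithm's random seed, and treat its output as query $n+1$. Consider the simulated run in which query $i\le n$ is answered using $f_\sigma^{3i}$. In this run, query $i$ depends only on $\sigma_1,\dots,\sigma_{3(i-1)}$. It therefore fails to be $3(i-1)$-blind with probability at most $M/d$.

Take $d\ge10(n+1)M$. With probability at least $9/10$, no query fails. By induction the simulated run is then the true run, and its output is $(N-3)$-blind. ∎

### D.3 Rescaling

For $\Lambda,\delta>0$, let $\tilde f(z)=\Lambda\delta^2f_\sigma(z/\delta)$. Then
$$\nabla^r\tilde f(z)=\Lambda\delta^{2-r}\,\nabla^rf_\sigma(z/\delta),\qquad\tilde g_\alpha(z)=\Lambda\delta\;g_{\alpha\Lambda}(z/\delta).\tag{10}$$

Let $\alpha>0$ and $\mu=1$. By (8), $\|\nabla^2f_\sigma\|\le C_5$ for an absolute constant $C_5$. Choose
$$\Lambda=L/C_5,\qquad\delta=D/(2\sqrt N),\qquad\rho^2=\min\{N,\;c_3\alpha\Lambda\}.$$
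By Lemma D.1, $\tilde f$ is strictly α-coherent and belongs to $\mathcal F_\alpha(L,0,D)$. The $p$-part of $\tilde g_\alpha$ equals $\nabla_p\tilde f$. Lemma D.2 thus gives, with probability at least $9/10$,
$$\|\nabla\tilde f(\hat z)\|^2\ge\frac{\Lambda^2D^2}{4N}\big(c_2^2+c_1^2\rho^2\big),\qquad\|\tilde g_\alpha(\hat z)\|^2\ge\frac{c_2^2\Lambda^2D^2}{4N}.$$
Since $N\le6n$, these are the claimed bounds.

For $\alpha=0$, delete the variables $a,b$ and use $f_\sigma=G(p)-G(q)$. It is strictly 0-coherent by Lemma C.1(ii). The proof of Lemma D.2 still gives the second inequality of (9), which suffices. ∎

**Remark D.1 (Bounded domains).** Restrict (7) to a product of closed balls with $z^*$ in its interior. The game is then Lipschitz, and the lower bound is unaffected. It also remains strictly α-coherent in the constrained sense, where solutions of the Stampacchia inequality take the place of stationary points.

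Indeed, such a solution $\bar z$ satisfies $\langle g_\alpha(\bar z),z^*-\bar z\rangle\ge0$, so $\bar z=z^*$. Any saddle point $(\bar x,\bar y)$ has $\max_yf_\sigma(\bar x,y)=0$. Testing $y=y^*$ gives $\bar p=p^*$, and testing $y=(s\bar a,p^*)$ for small $s>0$ then gives $\bar a=0$. Symmetrically, $\bar y=y^*$.

## E Proof of Theorem 2

Taking $z=z^*-s\,g_\alpha(z^*)$ in the α-MVI and letting $s\downarrow0$ gives $g_\alpha(z^*)=0$. Hence $\nabla f(z^*)=0$ and $\|\nabla f(0)\|\le LD$.

**Lemma E.1.** For both parameter choices of Theorem 2, $\bar g_\beta$ is $2L$-Lipschitz.

*Proof.* We have
$$g_\beta(z)-g_\beta(z')=(I+\beta A(z))^{-1}\big[g_0(z)-g_0(z')-\beta\big(A(z)-A(z')\big)g_\beta(z')\big].$$
The field $\bar g_\beta$ is the projection of $g_\beta$ onto the ball of radius $R$, and projections are nonexpansive. This settles the cases $\beta=0$ and $L_{xy}=0$.

Otherwise $\beta L_{xy}R\le L$. Label the two points so that $s=\|g_\beta(z')\|\le\|g_\beta(z)\|$. The identity gives
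$$\|g_\beta(z)-g_\beta(z')\|\le(L+\beta L_{xy}s)\|z-z'\|.$$
If $s\le R$, we are done. If $s>R$, then on both vectors the projection onto radius $R$ equals $R/s$ times the projection onto radius $s$. The constant becomes $(R/s)(L+\beta L_{xy}s)\le2L$. ∎

*Proof of Theorem 2.* Write
$$h_k=\bar g_\alpha(z_{k+\frac12}),\qquad u_k=\bar g_\beta(z_{k+\frac12}),\qquad\delta_k=\|u_k-u_{k-1}\|.$$
Both fields carry the same positive factor. So the α-MVI and Lemma 4.1 give
$$\langle h_k,z_{k+\frac12}-z^*\rangle\ge0,\qquad\langle h_k,u_k\rangle\ge\tfrac12\big(\|h_k\|^2+\kappa\|u_k\|^2\big).$$
Using $z_k-z_{k+1/2}=2\eta u_{k-1}$, we obtain
$$\begin{aligned}\|z_{k+1}-z^*\|^2-\|z_k-z^*\|^2&\le-4\eta^2\langle h_k,u_{k-1}\rangle+\eta^2\|h_k\|^2\\&\le\eta^2\big(-\|h_k\|^2-2\kappa\|u_k\|^2+4\|h_k\|\delta_k\big)\\&\le\eta^2\big(-\tfrac12\|h_k\|^2-2\kappa\|u_k\|^2+8\delta_k^2\big).\end{aligned}$$

By (4), $z_{k+3/2}-z_{k+1/2}=-\eta h_k-2\eta(u_k-u_{k-1})$. Lemma E.1 and $\eta=1/(24L)$ give $\delta_{k+1}\le\frac1{12}\|h_k\|+\frac16\delta_k$. Hence
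$$9\delta_{k+1}^2\le\tfrac18\|h_k\|^2+\tfrac12\delta_k^2.$$
The Lyapunov function $\mathcal E_k=\eta^{-2}\|z_k-z^*\|^2+9\delta_k^2$ therefore satisfies
$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac38\|h_k\|^2-2\kappa\|u_k\|^2.$$
Since $\delta_1\le4L\eta\|u_0\|\le LD/6$, we have $\mathcal E_1\le577L^2D^2$. Summing gives
$$\sum_{k\ge1}\Big(\tfrac38\|h_k\|^2+2\kappa\|u_k\|^2\Big)\le577L^2D^2.\tag{11}$$

In case (a), $\kappa=1/\max\{1,\alpha L\}$. Since $\beta L\le1$, inequality (3) gives $2\|u_k\|^2\ge\min\{\|\nabla f(z_{k+1/2})\|,R\}^2$. In case (b), $h_k=g_\alpha(z_{k+1/2})$. Both claims now follow from (11). ∎

## F Proof of Theorem 3

### F.1 The lower bound

In (7) and (10), take
$$\rho=\sqrt N,\qquad\mu=N^{(r-2)/2},\qquad\delta=\frac1{2\sqrt N},\qquad\Lambda=\frac{a_r}{\mu},$$
where $a_r>0$ depends only on $r$. By (8), for $2\le s\le r$,
$$\|\nabla^s\tilde f\|=O_r\big(a_r(N^{(s-r)/2}+1)\big).$$
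This is at most 1 if $a_r$ is small enough. The saddle point has norm 1.

By Lemma D.1, $\tilde f$ is strictly α-coherent when $N\le c_3\alpha\Lambda$, that is, when $N^{r/2}\le c_3a_r\alpha$. Since $N\le6n$, this holds for $n\le b_r\alpha^{2/r}$ with $b_r=(c_3a_r)^{2/r}/6$.

By Lemma D.2, for some key we have, with probability at least $9/10$,
$$\|\nabla\tilde f(\hat z)\|\ge\Lambda\delta\,c_1\mu\rho=c_1a_r/2.$$
Take $\varepsilon_r=c_1a_r/4$. ∎

### F.2 The upper bound

Here $A$ is constant, so $g_1$ is 1-Lipschitz. Put $\delta=(\varepsilon^2/(32\alpha))^{1/r}$. The algorithm maintains a point $z$ and a queried point $\bar w$ with
$$\|z-\bar w-\tfrac14g_1(\bar w)\|\le\delta/4.\tag{12}$$
The update $\bar w\leftarrow z-\frac14g_1(\bar w)$ costs one query and divides the left side of (12) by at least 4. Starting from $z=\bar w=0$, where the left side is at most $1/4$, we reach (12) after $O(\log(1/\delta))$ updates.

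In each round, let $\hat g$ be the Taylor polynomial of $g_\alpha$ of degree $r-2$ at $\bar w$. On the closed ball $\mathcal B$ of radius δ around $\bar w$, we have $\|\hat g-g_\alpha\|\le\delta^{r-1}$. By Brouwer's theorem, the map $w\mapsto\operatorname{proj}_{\mathcal B}(w-\hat g(w))$ has a fixed point $w\in\mathcal B$. It satisfies $\langle\hat g(w),w'-w\rangle\ge0$ for all $w'\in\mathcal B$, and hence $\langle\hat g(w),\bar w-w\rangle\ge\delta\|\hat g(w)\|$.

Query $w$, and stop if $\|\nabla f(w)\|\le\varepsilon$. Otherwise put $g=g_\alpha(w)\ne0$. The Taylor bound gives
$$\langle g,\bar w-w\rangle\ge\delta\|g\|-2\delta^r.$$
By (12), $\|z-\bar w-\frac14g_1(w)\|\le\delta/2$. By Lemma 4.1 and (3), $\langle g,g_1(w)\rangle\ge\varepsilon^2/(4\alpha)$. Combining these with the α-MVI gives
$$\langle g,z-z^*\rangle\ge\langle g,z-w\rangle\ge\frac{\varepsilon^2}{16\alpha}+\frac\delta2\|g\|-2\delta^r=\frac\delta2\|g\|.$$

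Replace $z$ by $z-\frac\delta2\,g/\|g\|$. This decreases $\|z-z^*\|^2$ by at least $\delta^2/4$. It raises the left side of (12) to at most $3\delta/4$, so one update of $\bar w$ restores (12).

Each round uses at most two queries, and there are at most $4/\delta^2+1$ rounds. The total is $O((\alpha/\varepsilon^2)^{2/r})$. ∎
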